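# Sharp constants for the low-rank phenomenon: residual and convolutional layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Le and Jegelka (2022) showed that gradient flow keeps the last linear layers of a scalar-valued network close to low rank, whatever precedes them. Their bound on the stable rank of a layer pays a factor of 8 for each later residual block with a trainable skip matrix, and up to the kernel size for each later convolution. We determine the optimal width-independent constant: a residual block costs exactly 2, and a convolution costs exactly its kernel size. Exponential growth with depth is therefore unavoidable. For suitable widths and almost every initialization of these layers, we construct a smooth loss under which their norms diverge and all of them attain the bound. Under the logistic, exponential or squared loss, we construct finite datasets on which training converges to arbitrarily large weights that approach the bound. Finally, a single block with an identity or diagonal skip connection rules out any width-independent bound.

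## 1 Introduction

Gradient-based training often produces weight matrices of low effective rank (Huh et al., 2021). For deep linear networks with scalar output, this is well understood. Gradient flow conserves the differences between the Gram matrices of adjacent layers (Arora et al., 2018; Du et al., 2018), and the last layer is a vector. Hence the *stable rank* $\mathrm{sr}(W)=\|W\|_F^2/\|W\|_2^2$ of every layer tends to 1 when the norms diverge (Ji and Telgarsky, 2019).

Le and Jegelka (2022, Theorem 2) extend this argument to an arbitrary network followed by linear convolutions, fully-connected layers and *ResNetFree* blocks $x\mapsto UYx+Zx$. For any differentiable loss, as long as the weights keep their signs, each of these layers satisfies

$$\tfrac1c\|W(t)\|_F^2-\|W(t)\|_2^2\le D, \tag{1}$$

where $D$ is fixed at initialization. In particular, $\limsup \mathrm{sr}(W)\le c$ if $W$ diverges. Their constant is $c=8^{N}V_c$, where $N$ counts the later residual blocks and $V_c$ contains one factor for each later convolution. They also define blocks in which $Z$ is the identity or is diagonal, but their bound does not cover these.

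One might suspect that the exponential growth of $c$ is an artifact of the proof. In a stack of residual blocks, the gradient of every weight matrix has rank at most one at all times, just as in a plain linear network. We show that the growth is real, and we find its exact rate. Our contributions are the following.

- We prove (1) with $c=2^N\prod_k b_k$, where the $b_k$ are the kernel sizes of the later convolutions. No assumption on signs is needed (Theorem 1).
- Our main result is a matching lower bound, attained in all layers at once and, for tapered widths, from almost every initialization of these layers (Theorem 2). It shows that no smaller constant is possible in (1), even for the logistic loss (Corollary 1).
- For identity and diagonal skip connections, we show that one block already allows the stable rank to tend to the full width (Theorem 3).

### 1.1 Related works

Radhakrishnan et al. (2020) give negative results on alignment for vector outputs and for constrained layers such as convolutions. Timor et al. (2023) show that ReLU layers need not minimize rank. These works do not address the constant in (1), for which we know of no earlier improvement or matching lower bound. Boix-Adsera (2025) studies the minimum-norm weights of linear ResNets, whereas we study trajectories. For exponential-type losses and separated data, limiting directions are described by margin problems (Lyu and Li, 2020; Cai et al., 2025). Inequality (1) makes neither assumption.

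We take the Lie-algebraic view of training invariances from Marcotte et al. (2023, 2025). Closest to our bracket computation, Yi and You (2026) prove that the gradient fields of a fully-connected linear network generically generate all directions that preserve the invariants. We need a version for residual and convolutional layers, valid at every point of an explicit set. We must then realize the resulting paths with one fixed risk function. Al Mamun et al. (2026) ask a parallel sharpness question about the convergence rates that the invariants guarantee.

Designing a loss to produce a prescribed behavior has a precedent in Ji et al. (2020). Welper (2020) programs gradient descent by enlarging the network.

## 2 Preliminaries and notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $a_+=\max(a,0)$, and $\sigma_i$ for the $i$-th largest singular value (zero beyond the size of the matrix). Vertical stacking is written $[A;B]$.

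**Networks and training.** A network is $\nu(x)=\langle F(\theta),\eta(x)\rangle$. The *front* $\eta$ is an arbitrary feedforward network with its own weights. The *tail*, with weights $\theta$, consists of $L\ge1$ linear layers and a final vector $f$, and computes the linear functional $F(\theta)\in\mathbb R^d$. Given data with $|x_i|\le1$ and $y_i=\pm1$, the risk is $\mathcal R=\frac1n\sum_i\ell(y_i\nu(x_i))$. All weights $w$ follow gradient flow $\dot w\in-\partial\mathcal R(w)$, where $\partial$ is the Clarke subdifferential. The flow is in a *stable sign regime* while no weight changes sign.

**Layers.** The signal after layer $j$ is a matrix $X_j\in\mathbb R^{n_j\times p_j}$ with $n_j$ channels and $p_j$ positions. Thus $d=n_0p_0$ and $p_L=1$. Until Section 5, each layer is of one of two kinds.

1. A *convolution* has output positions indexed by a finite lattice set $P$, kernel offsets $K$, and input positions indexed by $P+K$. It computes $X\mapsto\sum_{k\in K}T_kXE_k$, where $E_ke_m=e_{m+k}$. We set $b=|K|$, $W=[T_1\cdots T_b]$ and $S=[T_1;\dots;T_b]$. This covers unpadded convolutions in any dimension with stride at most the kernel width. A fully-connected layer is the case $|P|=1$, so it has $b=1$ unless it flattens several positions.
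2. A *ResNetFree block* acts on signals with one position by $x\mapsto UYx+Zx$. We set $b=2$, $W=[U\ Z]$ and $S=[Y;Z]$.

Subscripts indicate the layer, and $S_{L+1}=f^\top$.

**Definition 1 (Path count).** The path count of layer $j$ is $\Pi_j=\prod_{k=j+1}^L b_k$.

**Definition 2 (Tapered tail, regular weights).** A tail is *tapered* if each $S_j$, $j\le L$, has more columns than rows, and each $U_j$ has at least $\max(n_j,2)$ columns. Its weights are *regular* if $f\ne0$ and all $S_j$ and $U_j$ have full row rank.

**Invariances.** For $X\in\mathbb R^{n_0\times p_0}$, let $\xi_X=\nabla_\theta\langle X,F\rangle=dF^\top X$. Let $g_j$ be the functional computed by the part of the tail after layer $j$, and feed the tail with $X_0=X$. Along $\xi_X$, both $W_jW_j^\top$ and $S_{j+1}^\top S_{j+1}$ have derivative $g_jX_j^\top+X_jg_j^\top$. In a residual block, $U^\top\dot U=\dot YY^\top$. So every $\xi_X$ conserves the invariants of Le and Jegelka (2022, Theorem 1),

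$$\mu=\big(W_jW_j^\top-S_{j+1}^\top S_{j+1},\ \ U_j^\top U_j-Y_jY_j^\top\big)_j. \tag{2}$$

**Lie brackets.** Let $[A,B]=DB\,A-DA\,B$. Let $\mathcal L_\theta$ be the span at $\theta$ of the fields $\xi_X$ and their iterated brackets. We use two classical facts (Agrachev and Sachkov, 2004, Chapter 5).

- *Orbit theorem.* The orbits of a family of analytic fields are immersed submanifolds with tangent spaces $\mathcal L_\theta$. Hence smooth fields with values in $\mathcal L$ are closed under brackets.
- *Chow–Rashevskii theorem.* On a connected manifold with tangent spaces $\mathcal L_\theta$, any two points are joined by finitely many arcs of integral curves of the $\xi_X$.

## 3 Structural lemma: rays with flat spectrum

We first describe the curves that gradient flow will be made to follow.

**Definition 3 (Ray).** A *ray* is an analytic, semialgebraic curve $\gamma(s)$, $s\ge0$, of tail weights with the following properties.

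1. Along $\gamma$, $|f|$ increases to infinity, $\inf|F|>0$, and $dF$ is onto. No entry of $\gamma(0)$ is zero.
2. The curve lies in an embedded submanifold $\mathcal M$ with $T_\theta\mathcal M=\mathcal L_\theta$ for all $\theta\in\mathcal M$.

Each coordinate of a ray has finitely many zeros, so a ray eventually stays in one open orthant.

**Lemma 1 (Flat rays).** In a tapered tail, every regular point with no zero entry is the start of a ray along which

$$W_j(s)W_j(s)^\top=W_j(0)W_j(0)^\top+s\Delta_j\qquad(1\le j\le L).$$

Here $\Pi_j\Delta_j$ is an orthogonal projection of rank $\Pi_j$.

**Proof sketch.** Let $ff^\top$ grow, and pass the increment backwards through (2). At each layer, divide it equally among the $b_j$ branches and place the pieces in orthogonal subspaces. This multiplies its rank by $b_j$. The main work is the second property of a ray: we show that $\mathcal L_\theta=\ker d\mu$ at every regular point. The proof is in Appendix A.

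## 4 Main theorem: the exact constant

### 4.1 Upper bound

**Theorem 1.** For every front, dataset and locally Lipschitz loss, $\sigma_{\Pi_j+1}(W_j(t))$ is bounded by a constant that depends only on the tail and on $\theta(0)$. In particular, (1) holds for $W_j$ with $c=\Pi_j$.

*Proof.* The risk depends on $\theta$ only through $F$. By the chain rule of Clarke (1983, Theorem 2.3.10), $\dot\theta=dF^\top r(t)$ for some $r(t)$ at almost every $t$. So $\mu$ is constant. Let $C$ bound the operator norms of its components.

By Weyl's inequality, the squared singular values of $W_j$ and $S_{j+1}$ differ by at most $C$, and so do those of $U_j$ and $Y_j$. Thus $\sigma_2(W_L)^2\le C$. Weyl's inequality also gives

$$\sigma_{bi+1}([A_1;\dots;A_b])^2\le\sum_k\sigma_{i+1}(A_k)^2 .$$

Since $T_k$, $U$ and $Z$ are submatrices of $W$, we obtain

$$\sigma_{\Pi_{j-1}+1}(W_{j-1})^2\le b_j\,\sigma_{\Pi_j+1}(W_j)^2+2C.$$

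Downward induction proves the first claim. The second follows from $|W_j|^2\le\Pi_j\|W_j\|_2^2+n_j\sigma_{\Pi_j+1}(W_j)^2$. ∎

### 4.2 Following a ray with gradient flow

We use two fronts, made of single-filter convolutions of size and stride 2:

$$\eta_{\rm lin}(x)_k=\sum_{a,i=1}^2v_au_ix_{aik},\qquad \eta_{\rm relu}(x)_k=\langle v,x_k\rangle_+\qquad(1\le k\le d).$$

Their trainable weights are $v,u\in\mathbb R^2$ and $v\in\mathbb R^2$, respectively. We call a loss *standard* if it is $C^2$ and $\ell'(0)<0<\ell''(0)$. The logistic and exponential losses are standard, as is the squared loss $(1-z)^2$.

The next two lemmas hold for a ray $\gamma$ of any polynomial map $F$ that is linear in $f$, with $d\ge2$.

**Lemma 2 (Following a whole ray).** For the front $\eta_{\rm lin}$, there are an initialization of $(v,u)$, a dataset of size $2d+2$, and a positive, strictly decreasing $C^\infty$ loss with the following property. Gradient flow from $\theta(0)=\gamma(0)$ eventually stays in a stable sign regime, and

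$$|\theta(t)-\gamma(s(t))|\le e^{-s(t)}\quad\text{for some } s(t)\to\infty.$$

**Lemma 3 (Converging to a point of a ray).** Fix a standard loss, the front $\eta_{\rm relu}$ with any $v(0)\neq0$, and $s_*,\varepsilon>0$. There is a finite dataset on which every gradient flow trajectory from $\theta(0)=\gamma(0)$ converges, with $|\theta(\infty)-\gamma(s_*)|<\varepsilon$. Throughout, $\theta$ stays within $\varepsilon$ of $\gamma([0,s_*])$, and $v$ stays nonzero and within angle $\varepsilon$ of $v(0)$.

**Proof sketch.** By the Chow–Rashevskii theorem, some solution of $\theta'=dF^\top r(s)$ shadows the ray. The difficulty is that a fixed risk must supply the time-dependent input $r(s)$.

For Lemma 2, we make the margins move monotonically through disjoint intervals, and store $r$ in the values of $\ell'$ on these intervals. For Lemma 3, the angle of the ReLU filter acts as a clock, and $r$ is stored in the examples that become active as the filter turns. The proofs are in Appendices B and C.

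### 4.3 Lower bound

**Theorem 2 (The path count is attained).** Let the tail be tapered, and let $\theta(0)$ be regular with no zero entry. There are matrices $\Delta_j$, with $\Pi_j\Delta_j$ an orthogonal projection of rank $\Pi_j$, such that the following hold.

(a) For the front $\eta_{\rm lin}$, suitably initialized, there are $2d+2$ examples and a positive, strictly decreasing $C^\infty$ loss for which gradient flow eventually has stable signs and

$$W_j(t)W_j(t)^\top=W_j(0)W_j(0)^\top+s(t)\Delta_j+o(1),\qquad s(t)\to\infty.$$

In particular, $|W_j(t)|\to\infty$ and $\mathrm{sr}(W_j(t))\to\Pi_j$ for all $j$.

(b) Fix a standard loss, the front $\eta_{\rm relu}$ with $v(0)\ne0$, and $s,\varepsilon>0$. There is a finite dataset on which gradient flow converges and

$$\big|W_j(\infty)W_j(\infty)^\top-W_j(0)W_j(0)^\top-s\Delta_j\big|<\varepsilon\quad\text{for all }j.$$

*Proof.* Apply Lemmas 2 and 3 to the ray of Lemma 1, on which $|W_j(s)|=O(\sqrt s)$. ∎

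**Corollary 1 (Optimality).** Fix the layer types and kernels, and let all widths be sufficiently large. For $c<\Pi_j$, the left side of (1) for $W_j$ is unbounded along a single trajectory with stable signs, for some smooth loss. For the logistic loss, it is unbounded over datasets from one initialization, even among trajectories on which no weight ever changes sign.

*Proof.* First let the tail be tapered. The first claim is Theorem 2(a). For the second, restart the ray after the last zero of its coordinates, take $v(0)=(1,1)$, and apply Lemma 3 with $s_*$ large and $\varepsilon$ small.

A wider tail is obtained from a tapered one by adding channels with zero weights, and zero data on any new inputs. The vector $w_0$ of added weights satisfies $|\dot w_0|\le C|w_0|$ on bounded sets, so it stays zero. ∎

**Comparison to Le and Jegelka (2022).** Their factor $8^N$ can be lowered to $2^N$ and no further. Their $V_c$ multiplies $\min(\text{input channels},\text{kernel size})$ over the later convolutions. In a tapered tail these minima are the kernel sizes, so that product is optimal. The remaining factor in $V_c$ is the larger dimension of the flattening layer, and its optimal replacement is the number of flattened positions.

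**Significance.** The gradient of $W_j$ always has rank at most $p_j$, which can be exponentially smaller than $\Pi_j$. Before $N$ residual blocks, $p_j=1$ and $\Pi_j=2^N$. Widths of at most $3\cdot2^N$ suffice here: take $n_L=2$, square $U_j$, and $n_{j-1}=2n_j+1$ in each block. Before $N$ convolutions of size $3\times3$ and stride one, $p_j=(2N+1)^2$ and $\Pi_j=9^N$.

## 5 Consequences: identity and diagonal skip connections

A linear *ResNetIdentity* block is $x\mapsto UYx+x$. A linear *ResNetDiagonal* block is $x\mapsto UYx+\mathrm{diag}(\delta)x$ with $\delta$ trainable. Applying Lemmas 2 and 3 to different rays shows that (1) has no extension to these blocks beyond the trivial one.

**Theorem 3 (One block allows full stable rank).** Let $k\ge3$. Consider the tail made of a fully-connected layer $W\in\mathbb R^{k\times(k+1)}$, one ResNetIdentity or ResNetDiagonal block with $U,Y\in\mathbb R^{k\times k}$, and $f\in\mathbb R^k$. It has an initialization with the following properties.

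(a) For the front $\eta_{\rm lin}$, suitably initialized, some finite dataset and smooth decreasing loss give eventually stable signs, $|W(t)|\to\infty$ and $\mathrm{sr}(W(t))\to k$.

(b) For the front $\eta_{\rm relu}$ with $v(0)\ne0$ and any standard loss, there is a sequence of finite datasets on which gradient flow converges, with $|W(\infty)|\to\infty$ and $\mathrm{sr}(W(\infty))\to k$ along the sequence.

**Proof sketch.** An identity skip conserves $WW^\top+UU^\top-Y^\top Y-ff^\top$. The invariant inside the block ties together the spectra of $UU^\top$ and $Y^\top Y$, but not their eigenvectors. Their difference can therefore spread the growth of $ff^\top$ evenly over all directions. The proof is in Appendix D.

## 6 Concluding remarks and future directions

In the setting of Le and Jegelka, the worst-case stable rank is multiplied by 1 for a fully-connected layer, by 2 for a ResNetFree block, and by the kernel size for a convolution. For identity and diagonal skips, no width-independent factor exists.

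These are worst-case results. Our datasets depend on the initialization and are not separable, and the loss in Theorem 2(a) is built for the purpose. In Theorem 2(b) the dataset depends on $s$. We therefore do not claim that $\Pi_j$ is attained by one divergent trajectory of the logistic loss. It remains open whether one dataset can force stable rank close to $\Pi_j$ for most random initializations, and how many examples Theorem 2(b) requires.

## A Proof of Lemma 1

Write the first layer as $X\mapsto\Gamma(SX)$. For a convolution, $\Gamma[V_1;\dots;V_b]=\sum_kV_kE_k$. For a residual block, $\Gamma[y;z]=Uy+z$. Let $\bar\theta$, $\bar\xi$ and $g=g_1(\bar\theta)$ be the weights, fields and functional of the rest of the tail. Write $\theta=(S,\vartheta)$, where $\vartheta$ is $\bar\theta$ or $(U,\bar\theta)$. Then

$$F=S^\top G(\vartheta),\qquad G=\Gamma^*g,\qquad \xi_X=\big(GX^\top,\ dG^\top(SX)\big).$$

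Explicitly, $G=[gE_1^\top;\dots;gE_b^\top]$ or $G=[U^\top g;g]$.

**Claim 1.** At regular points, $F$ has full column rank, and $dF$ and $d\mu$ are onto.

*Proof.* The claims on $F$ are clear when there are no layers and $F=f$. If $g$ has full column rank, so does $G$, because every input position is used. Since $S^\top$ is injective, $F$ has full column rank too. Also, $\dot S\mapsto\dot S^\top G$ is onto, so $dF$ is onto.

Varying $S_j$ changes $S_jS_j^\top$ in any symmetric direction. It thus changes the components of $\mu$ with index $j$ arbitrarily, and fixes those with larger index. So $d\mu$ is onto. ∎

The next lemma replaces $S$ by its Gram matrix $Q=SS^\top$.

**Lemma 4 (Gram reduction).** Let $F=S^\top G(\vartheta)$, where $G$ is polynomial and $S\in\mathbb R^{h\times a}$ with $h<a$. Consider an open set on which $S$ has full row rank and the columns of the matrices in the image of $dG$ span $\mathbb R^h$. Let $\pi(S,\vartheta)=(Q,\vartheta)$, and let $\hat{\mathcal L}$ be generated by the fields

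$$\hat\xi_V=\big(GV^\top+VG^\top,\ dG^\top V\big).$$

Then $\mathcal L\supseteq(d\pi)^{-1}\hat{\mathcal L}$ on this set.

*Proof.* The field $\xi_X$ with $X=S^\top Q^{-1}V$ projects to $\hat\xi_V$. Projection respects brackets, so $d\pi(\mathcal L)\supseteq\hat{\mathcal L}$. It remains to show $\ker d\pi\subseteq\mathcal L$.

Fix a point and a unit vector $\kappa\in\ker S$. Freeze $X_1=S^\top Q^{-1}V$ and $X_2=\kappa c^\top$ at this point, where $c$ is any vector. Since $SX_2=0$ and $X_1^\top X_2=0$ there,

$$[\xi_{X_1},\xi_{X_2}]=\big((dG\,dG^\top V)\,c\kappa^\top,\ 0\big).$$

The maps $dG\,dG^\top$ and $dG$ have the same image. So $(y\kappa^\top,0)\in\mathcal L$ for all $y\in\mathbb R^h$, at every point and for every $\kappa\in\ker S$.

Let $N=I-S^\top Q^{-1}S$ be the projection onto $\ker S$. The fields $\dot S=y_i\kappa^\top N$, $i=1,2$, take values in $\mathcal L$. At our point, the derivative of $\kappa^\top N$ along the $i$-th field is $-y_i^\top Q^{-1}S$. Their bracket is therefore

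$$\dot S=(y_1y_2^\top-y_2y_1^\top)Q^{-1}S.$$

Finally, $\dot S=\dot SN+(\dot SS^\top)Q^{-1}S$ for every $\dot S$, and $\dot SS^\top$ is skew on $\ker d\pi$. So the vectors found span $\ker d\pi$. ∎

**Lemma 5.** In a tapered tail, $\mathcal L_\theta=\ker d\mu$ at every regular point.

*Proof.* Conservation of $\mu$ gives one inclusion. For the other we use induction on the number of layers. With no layers, the fields $\xi_X=X$ span everything.

By Claim 1, $dg$ is onto, so $J=dg\,dg^\top$ is invertible. We check the hypothesis of Lemma 4. For a residual block, $dG$ is onto because $g\neq0$. For a convolution, take $\dot g=ye_m^\top$. Column $m+k$ of $\dot G$ then has $y$ in block $k$ and zeros elsewhere, and such columns span.

The map $\mu$ factors through $\pi$, so it suffices to prove $\hat{\mathcal L}\supseteq\ker d\mu$ in the variables $(Q,\vartheta)$. Each $\bar\xi_X$ is the projection of some $\hat\xi_V$. By induction, we can thus match the $\bar\theta$ component of any vector in $\ker d\mu$. It remains to generate the vectors of $\ker d\mu$ whose $\bar\theta$ component is zero.

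*Convolutions.* We need every symmetric $\dot Q$ whose diagonal blocks satisfy $\sum_k\dot Q_{kk}=0$. For $V\in\ker\Gamma$ and any $\tilde V$,

$$[\hat\xi_{\tilde V},\hat\xi_V]=\big((\Gamma^*\dot g)V^\top+V(\Gamma^*\dot g)^\top,\ 0\big),\qquad \dot g=J\Gamma\tilde V.$$

Here $\dot g$ is arbitrary, since $\Gamma$ is onto. Let a symmetric matrix $\Lambda$ be orthogonal to all these directions. Then $\Lambda\Gamma^*\dot g\perp\ker\Gamma$, so $\Lambda\Gamma^*\dot g=\Gamma^*\tilde g$ for some $\tilde g$. For $\dot g=ye_m^\top$, this reads

$$\sum_{l\in K}\Lambda_{kl}\,y\,e_{m+l}^\top=\sum_{m'\in P}\tilde g_{m'}e_{m'+k}^\top\qquad(k\in K).$$

If the column $\tilde g_{m'}$ is nonzero, then $m'+K\subseteq m+K$. As $K$ is finite, this forces $m'=m$. Hence $\Lambda_{kl}y=0$ for $k\ne l$, and $\Lambda_{kk}y=\tilde g_m$ for all $k$. So $\Lambda$ is block diagonal with equal blocks. Taking orthogonal complements gives the required directions.

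*Residual blocks.* The invariants determine the diagonal blocks of $Q$ from $(U,\bar\theta)$. We therefore need arbitrary velocities of $U$ and of the off-diagonal block $H=YZ^\top$. Consider the fields $\mathsf A_e=\hat\xi_{[0;e]}$ and $\mathsf B_y=\hat\xi_{[y;-Uy]}$. In the coordinates $(U,H,\bar\theta)$,

$$\mathsf A_e=(0,\ U^\top ge^\top,\ \bar\xi_e),\qquad \mathsf B_y=(gy^\top,\ yg^\top-U^\top gy^\top U^\top,\ 0).$$

Along $\mathsf A_e$ we have $\dot g=Je$. Thus $[\mathsf A_e,\mathsf B_y]=\mathsf C_M$ with $M=Jey^\top$, where

$$\mathsf C_M=\big(M,\ M^\top(I-|g|^2J^{-1})-U^\top MU^\top,\ 0\big).$$

By linearity, $\mathsf C_M$ takes values in $\hat{\mathcal L}$ for every constant $M$. This gives every $\dot U$. For a unit vector $e$ and $\Omega=y_2y_1^\top-y_1y_2^\top$, we find

$$[\mathsf C_{ey_1^\top},\mathsf C_{ey_2^\top}]=(0,\Omega U^\top,0),\qquad [\mathsf C_M,(0,\Omega U^\top,0)]=(0,\Omega M^\top,0).$$

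Since $U$ has at least two columns, the matrices $\Omega M^\top$ span every $\dot H$. ∎

**Construction of the ray.** For a matrix $M$ of full row rank, let $O_M=(MM^\top)^{-1/2}M$, which has orthonormal rows. For symmetric $D$ with $MM^\top+D\succ0$, define

$$M\{D\}=(MM^\top+D)^{1/2}O_M. \tag{3}$$

This operation adds $D$ to $MM^\top$ and adds $O_M^\top DO_M$ to $M^\top M$.

Weights without an argument denote initial values. Put $f(s)=(1+s/|f|^2)^{1/2}f$ and $\Delta_L=ff^\top/|f|^2$. Given $\Delta_j$, define $D_j$ as follows.

- For a convolution, $D_j=b_j^{-1}\mathrm{diag}(\Delta_j,\dots,\Delta_j)$.
- For a residual block, $D_j=\frac12\mathrm{diag}(O_{U_j}^\top\Delta_jO_{U_j},\Delta_j)$, and we set $U_j(s)=U_j\{s\Delta_j/2\}$.

Then set $S_j(s)=S_j\{sD_j\}$ and $\Delta_{j-1}=O_{S_j}^\top D_jO_{S_j}$.

By induction, $\Pi_j\Delta_j$ is an orthogonal projection of rank $\Pi_j$. Both $W_jW_j^\top$ and $S_{j+1}^\top S_{j+1}$ grow by $s\Delta_j$, and $U_j^\top U_j$ and $Y_jY_j^\top$ grow by equal amounts. So the curve stays in the regular part $\mathcal M$ of a level set of $\mu$. By Claim 1 and Lemma 5, $\mathcal M$ is a submanifold with tangent spaces $\mathcal L_\theta$, and $dF$ is onto on it.

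The curve is analytic and semialgebraic. Finally, $S_j(s)S_j(s)^\top\succeq S_jS_j^\top$ gives $|g_{j-1}(s)|\ge\sigma_{\min}(S_j)|g_j(s)|$, so $\inf|F|>0$. ∎

## B Proof of Lemma 2

We first record the shadowing statement used here and in Appendix C.

**Lemma 6 (Shadowing).** Let $\gamma$ be a ray, let $\epsilon(s)>0$ be continuous, and let $s_*>0$. There are smooth curves $\theta(s)$ and $r(s)$, $s\ge0$, such that:

1. $\theta'=dF^\top r$ and $|\theta(s)-\gamma(s)|<\epsilon(s)$;
2. $\theta=\gamma$ and $r=0$ at $s=0$ and at $s=s_*$;
3. the function $q=\langle r,F\rangle=\frac12(|f|^2)'$ has $q'=0$ at each of its zeros.

*Proof.* Choose $0=s_0<s_1<\cdots\to\infty$, including $s_*$, so that $\gamma([s_i,s_{i+1}])$ lies in a connected open subset of $\mathcal M$ of diameter less than $\min_{[s_i,s_{i+1}]}\epsilon$. Within this set, join $\gamma(s_i)$ to $\gamma(s_{i+1})$ by finitely many nonconstant arcs of fields $\xi_X$.

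On each arc, $\langle X,F\rangle$ is strictly increasing. Cut the arc at the zero of this function, if there is one. Traverse each piece with a smooth speed that is positive in the interior and vanishes to infinite order at the ends. Then $r$ is smooth, and $q$ vanishes only at the ends of pieces, where $q'=0$. The identity $q=\langle f,f'\rangle$ holds because $F$ is linear in $f$. ∎

**Step 1: the tail.** Along $\gamma$, the semialgebraic curve $F/|F|$ has a limit $F_\infty$, and the closure of its image has dimension at most one. For almost every $A\in\mathbb R^{2\times d}$, the kernel of $A$ misses this compact set and $AF_\infty$ has no zero entry. Fix such an $A$. Then $|AF|\ge2c$ on $\gamma$ for some $c>0$.

Apply Lemma 6 with $\epsilon(s)\le e^{-s}$ so small that $|AF(\theta)|\ge c$, that $F(\theta)-F(\gamma)\to0$, and that $\theta$ and $\gamma$ eventually have the same signs.

**Step 2: the filters.** Put $\rho^2=|f|^2+2+2/c$ and $m(s)=2-e^{-s}$. Let $v_2(s)>0$ be smooth with $|v_2|+|v_2'|\le1$, and set $v_1=(\rho^2-v_2^2)^{1/2}$. Then $v_1\rho|AF|>2>m$. Let $u(s)$ be the vector of norm $\rho$ at counterclockwise angle $\arccos\big(m/(v_1\rho|AF|)\big)$ from $AF$. Thus

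$$v_1\langle u,AF\rangle=m,\qquad \langle v,v'\rangle=\langle u,u'\rangle=q. \tag{4}$$

The quantities $|u_iF_k|+|(u_iF_k)'|$ are bounded by a continuous function of $s$ that does not depend on the choice of $v_2$. We can therefore choose $v_2$ so that

$$|v_2u_iF_k|<1,\qquad |(v_2u_iF_k)'|<m'\qquad\text{for all }i,k. \tag{5}$$

For instance, fix a smooth, locally finite partition of unity $(\phi_l)$ on $[0,\infty)$ with compact supports, and take a combination of the $\phi_l$ with small enough positive coefficients.

Since $\rho\to\infty$, the direction of $u$ tends to that of $AF_\infty$ rotated by a right angle. So all coordinates of $w=(v,u,\theta)$ eventually have constant sign.

**Step 3: the data.** Number the pairs $(i,k)$ by $a=1,\dots,2d$, and define the following functions of $w$:

$$m_0=v_1\langle u,AF\rangle,\qquad m_a=4^am_0+v_2u_iF_k,\qquad m_-=-\sum_{a=0}^{2d}m_a.$$

Each is linear in $v\otimes u\otimes F$, so it equals $\nu(x)$ for a fixed input $x$. These $2d+2$ inputs, with label 1, form the dataset.

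By (4) and (5), each $m_a$ has positive derivative along $w(s)$. The range of $m_0$ is $[1,2)$, and that of $m_a$ lies in $(4^a-1,\,2\cdot4^a+1)$ for $a\ge1$. These ranges have disjoint closures, and $m_-<0$.

We claim that $w'=\sum_{a=0}^{2d}c_a(s)\nabla m_a$ with smooth coefficients $c_a$. Put

$$p=v_1v_1'/m,\qquad \tilde u=u'-pv_1AF,\qquad \tilde r=r-pv_1A^\top u.$$

By (4), $\langle u,\tilde u\rangle=\langle F,\tilde r\rangle=q-v_1v_1'=v_2v_2'$. So the matrix

$$\Xi=\frac1{v_2}\left(\frac{\tilde uF^\top}{|F|^2}+\frac{u\tilde r^\top}{|u|^2}-\frac{v_2v_2'\,uF^\top}{|u|^2|F|^2}\right)$$

satisfies $v_2\Xi F=\tilde u$, $v_2\Xi^\top u=\tilde r$ and $u^\top\Xi F=v_2'$. Comparing components gives

$$w'=p\nabla m_0+\sum_{i,k}\Xi_{ik}\nabla(v_2u_iF_k),$$

which proves the claim.

**Step 4: the loss.** Let $\lambda=\sum_l\epsilon_l\phi_l$ with $0<\epsilon_l\le1$. Define $\zeta$ on the range of each $m_a$ by

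$$\zeta(m_a(s))=\lambda(s)c_a(s).$$

Choose $\epsilon_l$ so that every $\epsilon_l(\phi_lc_a)\circ m_a^{-1}$ has $C^l$ norm at most $2^{-l-2}$, for $l\ge1$. Then $\zeta$ and all its derivatives tend to zero at the right end of each range. So $\zeta$ extends to a smooth function with compact support in $(0,\infty)$ and $|\zeta|<1$.

Let $\ell'=-1-\zeta$ on a half-line $(-\infty,z_0]$ that contains all margins. Continue $\ell'$ as a smooth negative function that is integrable at $+\infty$, and set $\ell(z)=-\int_z^\infty\ell'$. Along the curve,

$$-n\nabla\mathcal R=\sum_a(1+\lambda c_a)\nabla m_a+\nabla m_-=\lambda w'.$$

Let $s(t)$ solve $\dot s=\lambda(s)/n$ with $s(0)=0$. It exists for all $t$ and tends to infinity. Then $w(s(t))$ is the gradient flow, which is unique because $\mathcal R$ is smooth. Rescaling the inputs and the argument of $\ell$ puts the data in the unit ball. ∎

## C Proof of Lemma 3

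Write $v=\rho(\cos\alpha,\sin\alpha)$ in coordinates where the initial angle is 0. Fix $0<\alpha_1<\min(\varepsilon,1)$. Take the curve of Lemma 6 on $[0,s_*]$ and rescale its parameter to $\alpha\in[0,\alpha_1]$. Put

$$\rho(\alpha)^2=|v(0)|^2+|f(\alpha)|^2-|f(0)|^2,\qquad z=\rho F.$$

If the shadowing is close enough, then $\rho>0$ and $z\ne0$. We call $(\alpha,\rho(\alpha),\theta(\alpha))$ the *reference curve*. It satisfies $\rho\rho'=q$, and its squared speed is $\omega=\rho^2+\rho'^2+|\theta'|^2\ge\omega_0>0$.

**Step 1: two auxiliary functions.** For $\alpha,\beta\in[-1,2]$, let $\tau_\beta(\alpha)=\sin(\alpha-\beta)_+$. This vanishes exactly when $\alpha\le\beta$. Define

$$\chi(\alpha)=\int_{-1}^2e^{a\beta}\tau_\beta(\alpha)^2\,d\beta=e^{a\alpha}\int_0^{\alpha+1}e^{-at}\sin^2t\,dt.$$

Then $\chi'\ge a\chi$. Take $a>0$ so large that $h=\frac12(\chi|z|^2)'$ is positive along the reference curve.

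We next find a positive $C^1$ solution on $[0,\alpha_1]$ of

$$\omega\lambda-(q\lambda)'=h. \tag{6}$$

Let $\varphi_t$ be the flow of $\dot\alpha=q(\alpha)$. It preserves the interval, since $q$ vanishes at both ends. Set

$$\lambda(\alpha)=\int_0^\infty h(\varphi_t\alpha)\exp\Big(-\int_0^t(\omega-q')(\varphi_s\alpha)\,ds\Big)\,dt.$$

The compact set $\{|q'|\ge\omega_0/4\}$ contains no zero of $q$. Orbits are monotone, so they spend a uniformly bounded time in it. Hence $\int_0^t|q'(\varphi_s\alpha)|\,ds\le\omega_0t/4+C$.

Since $\partial_\alpha\varphi_t=\exp\int_0^tq'(\varphi_s\alpha)\,ds$, the integrand of $\lambda$ and its $\alpha$-derivative are uniformly $O((1+t)e^{-\omega_0t/2})$. So $\lambda$ is positive and $C^1$. Differentiating $\lambda(\varphi_t\alpha)$ at $t=0$ gives $q\lambda'=(\omega-q')\lambda-h$, which is (6).

**Step 2: an ideal objective.** Along the reference curve, define $\psi=\chi z+\lambda r/\rho$. Extend $\psi$ as a $C^1$ function to $[-\frac12,\alpha_1]$, and by the constant $\psi(\alpha_1)$ to $[\alpha_1,\frac32]$. For arbitrary weights, with $z=\rho F(\theta)$, put

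$$\mathcal E(\alpha,z)=\tfrac12\chi(\alpha)|z|^2-\langle\psi(\alpha),z\rangle.$$

On the reference curve, $-\nabla_z\mathcal E=\lambda r/\rho$. Therefore $-\nabla_\theta\mathcal E=\lambda\theta'$ and $-\partial_\rho\mathcal E=\lambda\rho'$. Also $\mathcal E=-\frac12\chi|z|^2-\lambda q$ there, so by (6) its total derivative is $-\omega\lambda$. Subtracting the contributions of $\rho$ and $\theta$ leaves

$$-\rho^{-2}\partial_\alpha\mathcal E=\lambda.$$

Thus the gradient flow of $\mathcal E$ runs along the reference curve with $\dot\alpha=\lambda>0$.

Let $z_*$ be the final value of $z$. Since $r(\alpha_1)=0$,

$$\mathcal E(\alpha_1,z)=\tfrac12\chi(\alpha_1)|z-z_*|^2+\text{const}. \tag{7}$$

At the endpoint, the left derivative of $\mathcal E$ in $\alpha$ is $-\lambda\rho^2<0$, and the right derivative is $\frac12\chi'|z_*|^2>0$.

**Step 3: the data.** Approximate $\chi$ in $C^1$ by a Riemann sum $\sum_\beta c_\beta\tau_\beta^2$ with $c_\beta>0$. Take a fine grid on $[-\frac12,\frac32]$ containing $\alpha_1$, and interpolate $\psi$ on each cell by a combination of $\cos\alpha$ and $\sin\alpha$. As the grid is refined, the interpolant and its one-sided derivatives converge uniformly to those of $\psi$.

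The $k$-th coordinate of the interpolant is a finite sum $\sum_\beta c_{k\beta}\tau_\beta$. Indeed, $\tau_{-1}$ and $\tau_{-1/2}$ match the first cell, and each later grid point supplies one jump of the derivative.

Let $x_{k\beta}$ be the input whose $k$-th patch is $(-\sin\beta,\cos\beta)$ and whose other patches vanish. Then $\nu(x_{k\beta})=z_k\tau_\beta(\alpha)$. For small $\delta>0$, take the following examples, which lie in the unit ball.

- For each $c_{k\beta}\ne0$, take the input $\delta^2|c_{k\beta}/\ell'(0)|\,x_{k\beta}$ with label $\mathrm{sgn}\,c_{k\beta}$.
- For each $c_\beta$ and each $k$, take the input $\delta\sqrt{c_\beta/(2\ell''(0))}\,x_{k\beta}$ once with each label.

As $\delta\to0$, in $C^2$ on compact sets,

$$\frac{\ell(\delta^2t)-\ell(0)}{\delta^2}\to\ell'(0)t,\qquad \frac{\ell(\delta t)+\ell(-\delta t)-2\ell(0)}{\delta^2}\to\ell''(0)t^2.$$

Refine the two approximations, and for each choose $\delta$ small enough. This gives a sequence of datasets whose rescaled risks $\tilde{\mathcal E}=n\delta^{-2}(\mathcal R-\ell(0))$ are functions of $(\alpha,z)$. On compact sets, $\tilde{\mathcal E}$, its first two $z$-derivatives and its one-sided $\alpha$-derivatives converge uniformly to those of $\mathcal E$. Below, $o(1)$ refers to this sequence.

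Rescaling the risk only changes the unit of time. In any Clarke subgradient of $\tilde{\mathcal E}$, the $(\rho,\theta)$ components are the ordinary partial derivatives, and the $\alpha$ component lies between the one-sided derivatives.

**Step 4: reaching the endpoint.** In a fixed thin tube around the reference curve, and while $\alpha<\alpha_1$, every trajectory of $\tilde{\mathcal E}$ has $\dot\alpha\ge c>0$. Using $\alpha$ as time,

$$\frac{d(\rho,\theta)}{d\alpha}=\frac{\rho^2\,\nabla_{\rho,\theta}\mathcal E}{\partial_\alpha\mathcal E}+o(1).$$

The main term is uniformly Lipschitz in $(\rho,\theta)$, and the reference curve solves the unperturbed equation. By Grönwall's inequality, the trajectory stays within $o(1)$ of the reference curve until it reaches $\alpha=\alpha_1$.

**Step 5: convergence.** In a fixed small neighborhood of the endpoint, $\dot\alpha>0$ for $\alpha<\alpha_1$ and $\dot\alpha<0$ for $\alpha>\alpha_1$. So $\alpha=\alpha_1$ for as long as the trajectory remains there, and $(\rho,\theta)$ follows the gradient flow of $\tilde{\mathcal E}(\alpha_1,\rho F(\theta))$.

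By (7), $\tilde{\mathcal E}(\alpha_1,\cdot)$ is uniformly strongly convex on a fixed ball around $z_*$. Let $e$ be its excess over its minimum on that ball. On arrival, $e=o(1)$. Strong convexity and the surjectivity of $dF$ give $|\dot w|\ge c\sqrt e$, with $c>0$ independent of the dataset. Since $\dot e=-|\dot w|^2$, we have

$$|\dot w|\le-\frac2c\,\frac{d}{dt}\sqrt e$$

while $e>0$. The remaining length of the trajectory is thus $o(1)$. It never leaves the neighborhood, and it converges to within $o(1)$ of the endpoint. A late enough dataset in the sequence proves the lemma. ∎

## D Proof of Theorem 3

By Lemmas 2 and 3, it suffices to find a ray on which $|W|\to\infty$ and $\mathrm{sr}(W)\to k$. In both cases $F=W^\top g$, and we use Lemma 4 with $S=W$, $G=g$ and $Q=WW^\top$. The reduced fields $\hat\xi_a$, $a\in\mathbb R^k$, have $\dot Q=ga^\top+ag^\top$.

### D.1 Diagonal skip

Initialize $U=Y=0$. These weights then stay zero, as in the proof of Corollary 1, so we may delete them. Now $g_i=\delta_if_i$, and $\hat\xi_a$ has $\dot f_i=\delta_ia_i$ and $\dot\delta_i=f_ia_i$. It conserves the $2k$ functions $f_i^2-\delta_i^2$ and $Q_{ii}-f_i^2$.

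With $J_i=f_i^2+\delta_i^2$, the bracket $[\hat\xi_{e_i},\hat\xi_{e_j}]$ moves only $Q$, by

$$\dot Q=(J_i-J_j)(e_ie_j^\top+e_je_i^\top).$$

Suppose that $W$ has full row rank and that the $J_i$ are positive and distinct. Then the $2k$ invariants have independent differentials, and the fields and these brackets span their common kernel, of dimension $k+\binom k2$. By Lemma 4, the level sets in this region have tangent spaces $\mathcal L_\theta$.

Take $f_i=\delta_i=s+i$ and $W=\mathrm{diag}(f)O$, where $O$ has orthonormal rows and no zero entry. This is a ray, and $\mathrm{sr}(W)\to k$.

### D.2 Identity skip

Here $g=(I+UY)^\top f$. Put $M=[U;Y^\top]$ and

$$\mathsf X(A)=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},\qquad \mathsf R(\Omega)=\begin{pmatrix}0&0\\0&\Omega\end{pmatrix}.$$

The $(f,M)$ components of $\hat\xi_a$ are the case $\kappa=1$ of

$$\dot f=a+\kappa UYa,\qquad \dot M=\mathsf X(fa^\top)M. \tag{8}$$

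For every $\kappa$, these fields conserve $\mu_1=U^\top U-YY^\top$. Direct differentiation shows that $\hat\xi_a$ also conserves $\mu_2=Q+UU^\top-Y^\top Y-ff^\top$.

**Brackets.** We claim that for $\kappa=1$, the fields (8) and their brackets span $\ker d\mu_1$ outside the zero set of a nonzero polynomial $\mathcal P(f,U,Y)$. As in Yi and You (2026), it is enough to find one suitable point and take a minor.

First let $\kappa=0$. Every bracket then has the form $(0,\mathsf Z(f)M)$, and the values $\mathsf Z(0)$ span a matrix Lie algebra $\mathfrak h$. Let $a,b,c$ be distinct basis vectors and $\Omega=ab^\top-ba^\top$. The bracket of the fields for $a$ and $b$ has

$$\mathsf Z(f)=\mathsf X(\Omega)-|f|^2\mathsf R(\Omega).$$

Both matrices commute with $\mathsf X(cc^\top)$. So on the line $f=tc$, bracketing with the field for $c$ amounts to differentiating in $t$. Doing this twice shows that $\mathfrak h$ contains $\mathsf R(\Omega)$ as well as $\mathsf X(\Omega)$. By linearity, this holds for all skew $\Omega$.

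Next, $[\mathsf X(\Omega_1),\mathsf R(\Omega_2)]=\mathsf X(\Omega_1\Omega_2)$, and products of two skew matrices span all matrices when $k\ge3$. So $\mathfrak h$ contains every $\mathsf X(A)$, and hence every $[\mathsf X(A),\mathsf X(I)]=\mathrm{diag}(A-A^\top,A^\top-A)$. Thus $\mathfrak h$ contains $\Sigma\Omega$ for all skew $2k\times2k$ matrices $\Omega$, where $\Sigma=\mathrm{diag}(I,-I)$.

If $U$ is invertible, the vectors $\Sigma\Omega M$ are exactly the $\dot M$ for which $M^\top\Sigma\dot M$ is skew. Since $\mu_1=M^\top\Sigma M$, the fields and brackets span $\ker d\mu_1$ at such a point with $f=0$. By continuity, they still do so for small $\kappa>0$. Multiplying $U$ and $Y$ by $\sqrt\kappa$ turns that system into the one with $\kappa=1$, which proves the claim.

Now suppose that $\mathcal P\ne0$, that $W$ has full row rank, and that $U$ and $I+UY$ are invertible. Then $(\mu_1,\mu_2)$ is a submersion and $dg$ is onto. The invariant $\mu_2$ determines $\dot Q$ from $(\dot f,\dot M)$. By the claim and Lemma 4, the level sets of $(\mu_1,\mu_2)$ in this region have tangent spaces $\mathcal L_\theta$.

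**The ray.** Choose $f_0$ and invertible $U_0,Y_0$, with no zero entry and with $\mathcal P\neq0$, such that the orthogonal matrix $R=O_{U_0}O_{Y_0}$ has distinct complex eigenvalues. This is possible because the last condition holds on a nonempty open set.

The symmetric matrices that commute with $R$ are spanned by the projections $P_i$ onto its minimal invariant lines and planes. Choose a unit vector $e$ with $|P_ie|^2=\mathrm{rank}(P_i)/k$ for all $i$ and $\langle e,f_0\rangle\ge0$. Then $I/k-ee^\top$ is orthogonal to all $P_i$. It therefore lies in the image of the map $B\mapsto B-RBR^\top$ on symmetric matrices:

$$B-RBR^\top=I/k-ee^\top.$$

Adding a multiple of $I$, we may assume $B\succ0$. In the notation (3), set

$$f=f_0+se,\qquad Y=Y_0\{s^2O_{Y_0}BO_{Y_0}^\top\},\qquad U=U_0\{s^2RBR^\top\},$$

$$W=W_0\{s^2I/k+s(f_0e^\top+ef_0^\top)\}.$$

Here $W_0$ has no zero entry and $W_0W_0^\top\succ k|f_0|^2I$, so $W$ is defined for all $s\ge0$.

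Both $U^\top U$ and $YY^\top$ grow by $s^2O_{Y_0}BO_{Y_0}^\top$, while $Y^\top Y-UU^\top$ grows by $s^2(I/k-ee^\top)$. So $\mu_1$ and $\mu_2$ are constant.

The curve is analytic and semialgebraic, so $\mathcal P$ and the coordinates have finitely many zeros on it. Since $B\succ0$, we have $\sigma_{\min}(UY)\to\infty$. Thus for large $s$ the matrix $I+UY$ is invertible and $dF$ is onto, and $|F|\to\infty$. Restarting the curve at a large value of $s$ gives a ray. On it $WW^\top=s^2I/k+O(s)$, so $\mathrm{sr}(W)\to k$. ∎
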